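# Computing the Minimal Average Data Rate of Time-Varying Prefix-Free Codes for Gaussian SISO Plants Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimal average data rate $\mathscr R(D)$ that keeps the error variance of a linear Gaussian plant, with scalar input and output, below a level $D$. Rate is the expected length of prefix-free words whose dictionary may vary with time and shared randomness. For time-invariant plants, a convex program is known to locate $\mathscr R(D)$ within 1.254 bits. We prove that no polynomial-time characterization closes this gap unless P = NP. For time-invariant finite impulse response plants of order $N$, approximating $\mathscr R(D)$ within a fixed inverse power of $N$ is NP-hard. Approximating it within a small absolute constant is NP-hard if the plant is periodic, or is time-invariant with its delays written in binary. If the channel may be left idle, computing a prescribed number of digits is PSPACE-hard. These results follow from upper and lower bounds for nearly white disturbances. When idling is allowed, the bounds give the exact second-order term of $\mathscr R(D)$ at rates below one bit, in terms of the ground-state energy of a lattice gas.

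## I. Introduction

This paper deals with linear plants controlled through a noiseless digital channel. The rate needed for stability is known exactly [2]. The rate $\mathscr R(D)$ needed for a prescribed quadratic performance is not, and its characterization has been sought since at least [3].

The related literature falls into two groups. The first bounds $\mathscr R(D)$ by directed information. For linear time-invariant (LTI) Gaussian plants with one sensor and one actuator, Silva, Derpich, Østergaard and Encina [1] obtained a lower bound from a convex program, together with a code that exceeds it by at most 1.254 bits per sample. They proposed reducing this gap as future work. A counterpart for zero-delay source coding appears in [4]. Later work gave a semidefinite representation of the lower bound [5], codes for multivariable plants [6], [7], time-invariant dictionaries [8], and a logarithmic gap for nonlinear plants [9]. In each case a gap remains. These results leave open whether a better program could give $\mathscr R(D)$ itself.

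The second group proves that certain design problems are intractable. Examples are quantizer design [10] and the discrete Witsenhausen problem [11], [12], where the hard instance is written into a discrete distribution or a cost function. In sensor selection [13] the noise is Gaussian, but the designer must choose from a given list of sensors. Neither device is available in the setting of [1]. There, the signals are scalar and Gaussian, the cost is a variance, and the encoder is arbitrary. We know of no earlier hardness result in that setting.

Our first contribution is a pair of bounds on $\mathscr R(D)$ for nearly white disturbances, valid over an interval of low rates (Theorem 4.1). Suppose that the signal to be cancelled is $d(k)+\sum_{j=1}^N h_jd(k-j)$, where $d$ is standard white Gaussian noise, and that the channel may be left idle. Write $D=1-2p/\pi$ with $0\le p<1$. For small $h$, the bounds give

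$$
\mathscr R(D)=p+\Big(\frac\pi2-2p\Big)\sum_jh_j^2+\frac2\pi\,\mathcal E(p)+O(\eta^{2+\alpha}). \tag{1}
$$

Here $\eta$ is the $L^4$ norm of $\sum_jh_jz^{-j}$ on the unit circle, and $\alpha>0$ is a constant. The quantity $\mathcal E(p)$ is the least time average of $\sum_jh_j^2s(k)s(k-j)$ over binary sequences $s$ of density $p$. The sequence $s$ records when a bit is sent. It is not imposed on the code, but arises from a converse that covers all causal codes. The error term is uniform in the plant order.

Our second contribution uses this uniformity to show that $\mathscr R(D)$ is hard to compute.

1. Approximation within an absolute constant $\varepsilon_0>0$ is NP-hard for periodic plants, and for LTI plants whose delays are written in binary (Theorem 5.1).
2. Approximation within $N^{-c}$, for a constant $c$, is NP-hard for LTI plants of order $N$ whose coefficients are listed in full (Theorem 5.2).
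3. For the latter plants, computing a prescribed number of digits is PSPACE-hard when idling is allowed (Theorem 5.3).

The first two statements hold with or without idling. All three allow the dictionary to vary with time and shared randomness, as it does in the code of [1]. The constant $\varepsilon_0$ is small, and we do not estimate it.

The proofs borrow several tools: Lindeberg's replacement argument, Marton's coupling [14], and the Lagrangian encoding rule of [15]. Our achieving code is related to the transmission of signs of innovations [16]. Deciding whether $\mathcal E(p)=0$ is a form of Motzkin's problem on missing differences [17]. The embedding of cliques by Sidon-type sets follows [18], and the graph of consistent assignments follows [19].

Section II sets up the problem. Section III studies nearly optimal codes, and Section IV derives the bounds. Section V proves the hardness results, Section VI gives an example, and Section VII concludes. Two lemmas on scalar quantization are proved in the Appendix.

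*Notation:* Rates and entropies are in bits. We write $x^k$ for the samples of $x$ up to time $k$, and $|w|$ for the length of a word. Over a horizon $n$, we put $\langle a\rangle=\frac1n\sum_{k=0}^{n-1}\mathbb E\,a(k)$. The symbols $C>0$ and $\alpha\in(0,\frac12]$ denote constants that may change from line to line. They never depend on the plant, the code or the horizon. Hardness refers to polynomial-time Turing reductions.

## II. Problem Setup

Hardness for a subclass of plants implies hardness for the whole class. We therefore consider only plants of the form

$$
y(k)=d(k)+\zeta(k),\qquad \zeta(k)=\sum_th(k,t)\,d(t),\qquad e(k)=y(k)-u(k), \tag{2}
$$

with scalar sensor output $y$, control input $u$, disturbance $d$ and error $e$. The plant is LTI when $h(k,t)=h_{k-t}$. In the notation of [1], it then has $P_{11}=P_{21}=1+\sum_jh_jz^{-j}$, $P_{12}=-1$ and $P_{22}=0$.

**Assumption 2.1.** The variables $d(t)$, including those with $t<0$ that form the initial state, are independent $\mathcal N(0,1)$. The coefficients $h(k,t)$ vanish unless $1\le k-t\le N$, and are periodic under simultaneous shifts of $k$ and $t$. There is a number $\rho>0$ such that

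$$
\sum_th(k,t)^2+\sum_th(t,k)^2=2\rho^2\quad\text{for all }k. \tag{3}
$$

An LTI plant satisfies (3) with $\rho^2=\sum_jh_j^2$. We also define

$$
\eta^4=\max_k\sum_{k'}\big(\mathbb E\,\zeta(k)\zeta(k')\big)^2,\qquad \beta^2=\max_k\sum_th(k,t)^4 .
$$

Then $\mathbb E\zeta(k)^2\le\eta^2$, $\rho\le\eta$ and $\beta\le\eta^2$. Moreover, $\eta$ is at most the operator norm of the matrix $h$.

**Assumption 2.2.** The side information $S$, available at both ends, and the encoder's private randomness are jointly independent of $d$. At time $k\ge0$, the encoder sends a binary word $w(k)$ that depends on this randomness, on $S$ and on $y^k$. The word belongs to a prefix-free dictionary determined by $(k,S,w^{k-1})$, all of whose words have length at least $b$. The input $u(k)$ is a function of $(k,S,w^k)$.

The number $b\in\{0,1\}$ is fixed throughout. If $b=1$, something is sent at every instant. If $b=0$, a dictionary may consist of the empty word alone. Both ends then know in advance that the channel is idle, so silence carries no information. The prefix condition is Prefix Constraint 1 of [8].

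We study

$$
\mathscr R(D)=\inf\Big\{\limsup_{n\to\infty}\langle|w|\rangle\ :\ \limsup_{n\to\infty}\langle e^2\rangle\le D\Big\}, \tag{4}
$$

where the infimum is over all codes satisfying Assumption 2.2. Remark 4.1 shows that our results also hold for the steady-state criterion of [1].

Put $\mathcal F_k=\sigma(S,w^k)$, with $\mathcal F_k=\sigma(S)$ for $k<0$. By causality,

$$
d(k)\ \text{ is independent of }\ (S,d^{k-1},w^{k-1}). \tag{5}
$$

## III. The Structure of Nearly Optimal Codes

This section compares a code for (2) with a sequence of codes for single Gaussian samples.

A *scalar code* is a pair $(\xi,W)$, where $\xi\sim\mathcal N(0,1)$ and $W$ takes values in a prefix-free set of words of length at least $b$. The word need not be a function of $\xi$. The *length* of the code is $\mathbb E|W|$, and its *distortion* is $\mathbb E\operatorname{Var}(\xi\mid W)$. For $L\ge b$, let $\Delta(L)$ be the infimal mean distortion of finite mixtures of scalar codes with mean length at most $L$. The function $\Delta$ is convex and nonincreasing. Our first lemma shows that its graph begins with a straight segment.

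**Lemma 3.1.** Put $\delta_0=\Delta(b)$. There are $\lambda>0$ and $L_1\in(b,\infty)$ such that

$$
\sigma(L):=\Delta(L)+\lambda L-J,\qquad J:=\delta_0+\lambda b,
$$

vanishes on $[b,L_1]$ and is positive for $L>L_1$. Let $g=\lambda(L_1-b)\in(0,1]$. If $b=1$, then $\delta_0=1-2/\pi$. If $b=0$, then $\delta_0=L_1=1$, $\lambda=g=2/\pi$, and

$$
\sigma(L)\ge0.003\,\big(\delta_0-g-\Delta(L)\big). \tag{6}
$$

The *excess* of a scalar code with distortion $\delta$ and length $L$ is $\delta+\lambda L-J\ge0$. Codes with small excess are almost deterministic.

**Lemma 3.2.** A scalar code with excess $\theta$ satisfies $H(W\mid\xi)\le C(\theta^\alpha+\theta)$. If $b=0$, its distortion $\delta$ also satisfies $\mathbb E|\operatorname{Var}(\xi\mid W)-\delta|\le C(\theta^\alpha+\theta)$.

Both lemmas are proved in the Appendix. We now return to (2) and, for a given code, define

$$
X(k)=y(k)-\mathbb E[y(k)\mid\mathcal F_{k-1}],\qquad v(k)=\operatorname{Var}(\zeta(k)\mid\mathcal F_{k-1}),\qquad L(k)=\mathbb E\big[|w(k)|\ \big|\ \mathcal F_{k-1}\big],
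$$

$$
V(t)=\operatorname{Var}(d(t)\mid\mathcal F_t),\qquad \bar V(t)=\mathbb E[V(t)\mid\mathcal F_{t-1}].
$$

**Lemma 3.3.** Suppose that Assumptions 2.1 and 2.2 hold and that $\eta\le1$. From $X(k)$, $\mathcal F_{k-1}$ and fresh randomness, one can generate a variable $\tilde X(k)$ whose law given $\mathcal F_{k-1}$ is $\mathcal N(0,1+v(k))$, with $\mathbb E(X(k)-\tilde X(k))^2\le C\eta^{5/2}$. For any choice of $w(k)$, including one that depends on $\tilde X(k)$,

$$
\big|\mathbb E\operatorname{Var}(y(k)\mid\mathcal F_k)-\mathbb E\operatorname{Var}(\tilde X(k)\mid\mathcal F_k)\big|\le C\eta^{5/2}. \tag{7}
$$

*Proof.* Omit $k$ and write $X=d+r$, where $r=\zeta-\mathbb E[\zeta\mid\mathcal F_{k-1}]$. By (5), given $\mathcal F_{k-1}$, the variable $d$ is standard Gaussian and independent of $r$. If $\varphi$ is the standard Gaussian density, Taylor's formula gives

$$
\big\|\varphi(\cdot-r)-\varphi+r\varphi'-\tfrac12r^2\varphi''\big\|_{L^1}\le C|r|^3 .
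$$

Average this over the conditional law of $r$, and also over $\mathcal N(0,v)$. These laws have the same first two moments, and $v^{3/2}\le\mathbb E[|r|^3\mid\mathcal F_{k-1}]$. Hence the conditional law of $X$ is within $C\,\mathbb E[|r|^3\mid\mathcal F_{k-1}]$ of $\mathcal N(0,1+v)$ in total variation. Since $\mathbb E|r|^3\le8\,\mathbb E|\zeta|^3$, a maximal coupling gives $\mathbb P(X\ne\tilde X)\le C\eta^3$.

The variables $X$ and $\tilde X$, and their conditional expectations, have twelfth moments at most $C$. Hölder's inequality therefore bounds $\mathbb E(X-\tilde X)^2$ by $C(\eta^3)^{5/6}$. With $m=\mathbb E[X\mid\mathcal F_k]$, it also gives

$$
\mathbb E(\tilde X-m)^2\le\mathbb E(X-m)^2+\mathbb E\big[(\tilde X-m)^2;\,X\ne\tilde X\big]\le\mathbb E(X-m)^2+C\eta^{5/2}.
$$

Exchanging $X$ and $\tilde X$ gives the other half of (7). ∎

The distortion at time $k$ thus depends on the past through $v(k)$. A code could try to lower $v(k)$ by refining old samples or by describing several samples jointly. The next lemma shows that, for a nearly optimal code, this has no effect at order $\eta^2$.

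**Lemma 3.4.** Suppose that Assumptions 2.1 and 2.2 hold, that $\eta\le1$ and $n\ge N$, and that $\langle e^2\rangle+\lambda\langle|w|\rangle\le J+\eta$. Then

$$
\Big\langle\,\Big|v(k)-\sum_th(k,t)^2\,\bar V(t)\Big|\,\Big\rangle\le C(\eta^{2+\alpha}+b\beta). \tag{8}
$$

*Proof.* *Step 1: each word is nearly a function of the current sample.* Given $\mathcal F_{k-1}$, the pair $(d(k),w(k))$ is a scalar code with excess $\theta(k)=\bar V(k)+\lambda L(k)-J$. Since $d-u=e-\zeta$,

$$
\langle\bar V\rangle\le\langle(d-u)^2\rangle\le\big(\langle e^2\rangle^{1/2}+\eta\big)^2 .
$$

Thus $\langle\theta\rangle\le C\eta$. Lemma 3.2 and Jensen's inequality yield

$$
\sum_{k=0}^{n-1}H\big(w(k)\mid d(k),\mathcal F_{k-1}\big)\le Cn\eta^\alpha. \tag{9}
$$

*Step 2: the posterior is nearly a product.* Let $\mathbf d=(d(t))_{-N\le t<n}$. In this step, $d^{t-1}$ starts at time $-N$. Let $\mu_t$ be the law of $d(t)$ given $\mathcal F_t$. By the chain rule and (5), the expected relative entropy of the law of $\mathbf d$ given $\mathcal F_{n-1}$, with respect to $\bigotimes_t\mu_t$, is

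$$
\sum_tI\big(d(t);d^{t-1},w^{n-1}\mid\mathcal F_t\big)=I(\mathbf d;w^{n-1}\mid S)-\sum_{k=0}^{n-1}I\big(d(k);w(k)\mid\mathcal F_{k-1}\big).
$$

The first term on the right is at most $\sum_kH(w(k)\mid\mathcal F_{k-1})$. The whole expression is therefore bounded by (9).

Marton's inequality [14] states that a law on $m$ coordinates, with relative entropy $K$ with respect to a product law, can be coupled to that law so that the expected number of unequal coordinates is at most $C\sqrt{mK}$. Apply it conditionally on $\mathcal F_{n-1}$. We obtain a vector $\mathbf d'$ with conditional law $\bigotimes_t\mu_t$ such that

$$
\sum_t\mathbb P\big(d(t)\ne d'(t)\big)\le Cn\eta^\alpha .
$$

*Step 3: passing the coupling through the plant.* Each $d'(t)$ is standard Gaussian. The means $m_t=\mathbb E[d(t)\mid\mathcal F_t]$ are martingale differences, so $\mathbb E\,d'(t)d'(t')=\mathbb E\,m_tm_{t'}=0$ for $t\ne t'$. Both $\mathbf d$ and $\mathbf d'$ thus have identity covariance, and

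$$
\Sigma:=\mathbb E(\mathbf d-\mathbf d')(\mathbf d-\mathbf d')^T\preceq4I.
$$

The Cauchy–Schwarz inequality and Step 2 give $\operatorname{tr}\Sigma\le Cn\eta^\alpha$.

Let $\mathbf h=(h(k,t))$, with $0\le k<n$ and $-N\le t<n$, and put $\zeta'=\mathbf h\mathbf d'$. In the Frobenius norm, $\|\mathbf h^T\mathbf h\|_F^2=\|\mathbf h\mathbf h^T\|_F^2\le n\eta^4$ and $\|\Sigma\|_F^2\le4\operatorname{tr}\Sigma$. Consequently,

$$
\langle(\zeta-\zeta')^2\rangle=\tfrac1n\operatorname{tr}(\mathbf h^T\mathbf h\,\Sigma)\le C\eta^{2+\alpha}.
$$

The laws $\mu_t$ with $t<k$ are $\mathcal F_{k-1}$-measurable. Hence, given $\mathcal F_{k-1}$, the corresponding $d'(t)$ are independent with these laws, and

$$
v'(k):=\operatorname{Var}(\zeta'(k)\mid\mathcal F_{k-1})=\sum_th(k,t)^2V(t).
$$

Conditional standard deviation is a seminorm, so $\mathbb E(\sqrt v-\sqrt{v'})^2\le\mathbb E(\zeta-\zeta')^2$. Since $\mathbb Ev$ and $\mathbb Ev'$ are at most $\eta^2$,

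$$
\langle|v-v'|\rangle\le2\eta\,\langle(\zeta-\zeta')^2\rangle^{1/2}\le C\eta^{2+\alpha}.
$$

*Step 4: replacing $V$ by $\bar V$.* The variables $V(t)-\bar V(t)$ are martingale differences with second moments at most $3$. Hence

$$
\mathbb E\Big|\sum_th(k,t)^2\big(V(t)-\bar V(t)\big)\Big|\le\sqrt3\,\beta,
$$

which proves (8) for $b=1$. If $b=0$, then (3) and Lemma 3.2 bound the time average of the same expression by $2\rho^2\langle|V-\bar V|\rangle\le C\eta^{2+\alpha}$. ∎

## IV. Upper and Lower Bounds on $\mathscr R(D)$

This section shows that, at second order, the only remaining design choice is a binary schedule. For random variables $a(0),\dots,a(n-1)$ in $[0,1]$, put

$$
Q_n(a)=\frac1n\sum_{0\le t<k<n}h(k,t)^2\,\mathbb E\,a(k)a(t).
$$

Expanding the product and using (3), we find for $0\le a\le\delta_0$ that

$$
Q_n(\delta_0-a)=\rho^2\delta_0\big(\delta_0-2\langle a\rangle\big)+Q_n(a)+o(1). \tag{10}
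$$

For a fixed plant, the last term tends to zero as $n\to\infty$, uniformly in $a$.

**Definition 4.1.** For $p\in[0,1]$, let $\mathcal E_n(p)$ be the minimum of $Q_n(s)$ over random $s\in\{0,1\}^n$ with $\langle s\rangle=p$. The *ground-state energy* is $\mathcal E(p)=\liminf_n\mathcal E_n(p)$.

Changing one entry of $s$ from $0$ to $1$ raises $nQ_n$ by an amount in $[0,2\rho^2]$. Making such changes at random, in either direction, shows that $\mathcal E_n$ and $\mathcal E$ are nondecreasing and $2\rho^2$-Lipschitz.

**Theorem 4.1.** There are constants $\eta_0,\alpha,C>0$ and a function $\varpi$, with $\varpi(\eta)\to0$ as $\eta\to0$, for which the following holds. Suppose that Assumptions 2.1 and 2.2 hold, that $\eta\le\eta_0$, and that $D=\delta_0-gp$ with $0\le p\le1-\eta$. Then

$$
g^2\mathcal E(p_-)-\epsilon_h\ \le\ \lambda\big(\mathscr R(D)-b\big)-gp-\rho^2\delta_0(\delta_0-2gp)\ \le\ g^2\mathcal E(p)+\epsilon_h, \tag{11}
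$$

where $\epsilon_h=C(\eta^{2+\alpha}+b\beta)$ and

$$
p_-=p\ \text{ if } b=0,\qquad p_-=\max\{gp,\ p-\varpi(\eta)\}\ \text{ if } b=1 .
$$

*Proof.* Put $\epsilon=\eta^{2+\alpha}+b\beta$, with $\alpha$ as in (8), and

$$
\Psi(q)=\rho^2\delta_0(\delta_0-2gq)+g^2\mathcal E(q).
$$

The function $\Psi$ is $C\rho^2$-Lipschitz, and (10) gives $0\le\Psi\le\rho^2$.

*Upper bound.* Fix $q\in[0,1]$. Choose a large $n$ and a random schedule $s$ with $\langle s\rangle=q$ and $Q_n(s)\le\mathcal E(q)+\eta^3$. Given $s$, draw a scalar code independently for each $k$, from a mixture with mean length at most $b+gs(k)/\lambda$ and mean distortion at most $\delta_0-gs(k)+\eta^3$. Such mixtures exist by Lemma 3.1. Let $S$ record these choices, and let $\delta^\circ(k)$ be the distortion of the code drawn for time $k$.

The encoder applies that code to $\xi(k)=\tilde X(k)/\sqrt{1+v(k)}$, which is standard Gaussian given $\mathcal F_{k-1}$. The decoder sets $u(k)=\mathbb E[y(k)\mid\mathcal F_k]$. By Lemma 3.3,

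$$
\lambda\big(\langle|w|\rangle-b\big)\le gq,\qquad \langle e^2\rangle\le\langle(1+v)\delta^\circ\rangle+C\eta^{5/2}.
$$

In particular, $\langle e^2\rangle+\lambda\langle|w|\rangle\le J+C\eta^2$, so Lemma 3.4 applies when $\eta_0$ is small.

Each of $d-X$, $X-\tilde X$ and $\tilde X-\xi$ has $L^2$ norm at most $C\eta$. Therefore

$$
\mathbb E|\bar V(t)-\delta^\circ(t)|\le2\,\|d(t)-\xi(t)\|_{L^2}\le C\eta .
$$

For large $n$, (8) now gives $\langle v\delta^\circ\rangle\le Q_n(\delta^\circ)+C\epsilon$. Conditional independence of the draws gives $Q_n(\delta^\circ)\le Q_n(\delta_0-gs)+C\eta^3$. By (10),

$$
\langle e^2\rangle\le\delta_0-gq+\Psi(q)+C\epsilon .
$$

Take $gq=gp+\Psi(p)+C'\epsilon$, with $C'$ large, and then take $\eta_0$ small. We obtain $q\le1$, $|\Psi(q)-\Psi(p)|\le\eta^3$ and $\langle e^2\rangle\le D$.

We may take $n$ to be a multiple of the period of the plant, since a bounded change in $n$ changes $\mathcal E_n$ by $o(1)$. Repeating the code on consecutive blocks proves the upper bound.

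*Lower bound.* Take a code that is feasible in (4) and has rate at most $\mathscr R(D)+\eta^3$. By the upper bound, for all large $n$,

$$
\langle e^2\rangle\le\delta_0-gp+\eta^3,\qquad \lambda\big(\langle|w|\rangle-b\big)\le gp+C\eta^2. \tag{12}
$$

Lemma 3.4 again applies. Define $a(k)=\delta_0-\Delta(L(k))\in[0,\delta_0]$, so that

$$
\lambda\big(\langle|w|\rangle-b\big)=\langle a\rangle+\langle\sigma(L)\rangle. \tag{13}
$$

Given $\mathcal F_{k-1}$, the pair $(\tilde X(k)/\sqrt{1+v(k)},\,w(k))$ is a scalar code of length $L(k)$. Lemma 3.3 thus gives

$$
\langle e^2\rangle\ge\langle(1+v)(\delta_0-a)\rangle-C\eta^{5/2}. \tag{14}
$$

From (12)–(14) we obtain

$$
|\langle a\rangle-gp|\le C\eta^2,\qquad\langle\sigma(L)\rangle\le C\eta^2. \tag{15}
$$

For $t\ge0$ we have $\bar V(t)\ge\Delta(L(t))=\delta_0-a(t)$. Hence (8) gives $\langle v(\delta_0-a)\rangle\ge Q_n(\delta_0-a)-C\epsilon$. Insert this into (14), and use (10), (12), (13) and (15). For large $n$, the result is

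$$
\lambda\big(\langle|w|\rangle-b\big)\ge\langle a\rangle\ge gp+\rho^2\delta_0(\delta_0-2gp)+Q_n(a)-C\epsilon. \tag{16}
$$

It remains to round $a$ to a schedule. Given $a$, draw independent binary variables $s(k)$ with means $\min\{1,a(k)/g\}$. Then

$$
Q_n(a)\ge g^2\mathcal E_n(\langle s\rangle),\qquad g\langle s\rangle=\langle a\rangle-\langle(a-g)^+\rangle .
$$

If $b=0$, then (6) and (15) give $\langle s\rangle\ge p-C\eta^2$.

If $b=1$, note first that $\langle s\rangle\ge\langle a\rangle\ge gp-C\eta^2$. Next, for $x>0$, the event $a>g+x$ implies $L>L_1+x/\lambda$. The convex function $\sigma$ is nondecreasing, so

$$
\langle(a-g)^+\rangle\le x+\frac{C\eta^2}{\sigma(L_1+x/\lambda)} .
$$

Define $g\varpi(\eta)$ as the infimum of the right side over $x>0$. It tends to zero with $\eta$.

In both cases $\langle s\rangle\ge p_--C\eta^2$. The lower bound follows from (16) and the Lipschitz property of $\mathcal E_n$, on letting $n\to\infty$. ∎

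For $b=0$ the two bounds agree up to the error term, and (11) becomes (1).

**Remark 4.1.** The upper bound uses a repeated block code, so (11) also holds for two smaller classes of codes.

First, for an LTI plant, start the blocks at a shared, uniformly distributed offset. The loop is then stationary after a finite time. This covers the steady-state criterion and the stability notion of [1].

Second, the block code is a mixture of deterministic block codes. By Carathéodory's theorem, three of them, used in fixed proportions, give the same time averages in (4). This covers deterministic codes whose dictionaries depend on time alone.

Section V uses only (11), so its results hold in both variants.

## V. The Complexity of Computing $\mathscr R(D)$

In this section, $G$ is a simple graph on the vertices $1,\dots,\nu$, and $u,v$ denote vertices. Instances of bounded size can be solved directly, so we assume that $\nu$ is large.

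All nonzero coefficients of our plants equal one rational number $\kappa>0$. For an LTI plant, we call $j$ a *tap* if $h_j=\kappa$. A schedule then pays $\kappa^2$ for each pair of occupied instants whose difference is a tap.

### A. Approximation within a constant

**Theorem 5.1.** For each $b\in\{0,1\}$, there are $\varepsilon_0>0$ and a rational $D>0$ such that approximating $\mathscr R(D)$ within $\varepsilon_0$ bits is NP-hard in each of the following classes of plants (2):

1. LTI plants given by their nonzero coefficients and the corresponding delays, written in binary;
2. periodic plants with all coefficients over one period listed in full.

*Proof.* Let $c_G$ be the largest fraction of the edges of $G$ that cross a cut. Approximating $c_G$ within some fixed constant is NP-hard for 3-regular graphs [20]. Let $G$ be 3-regular with $m$ edges. For every $s\in\{0,1\}^\nu$,

$$
\sum_{uv\in G}s_us_v\ge\frac32\sum_vs_v-\frac{mc_G}2. \tag{17}
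$$

*Part 1.* Put $B=2m$, and take the taps $B^u-B^v$ for all edges $uv$ with $u>v$. Then $\rho^2=m\kappa^2$ and $\beta=\rho^2/\sqrt m$.

The number $\eta^4/\kappa^4$ counts the solutions of $j_1+j_2=j_3+j_4$ in taps. Since $B>4$, such an identity holds separately for the coefficient of each power of $B$. If no power cancels in $j_1+j_2$, there are at most four choices of $(j_3,j_4)$. Otherwise $j_3$ and $j_4$ form a two-edge path with prescribed ends, which leaves at most six choices. Thus $\eta^4\le6\rho^4$, whatever the size of $G$.

Apply (17) with $s_v=s(t+B^v)$ and sum over $t$. This gives $\mathcal E(1/2)\ge\rho^2(1-c_G)/2$.

For the opposite bound, let $U$ be one side of a maximum cut and put $\omega=\frac12\sum_{v\in U}B^{-v}$. Since $B$ is even, the fractional part of $B^v\omega$ lies in $[\frac12,\frac12+\frac1B]$ for $v\in U$, and in $[0,\frac1B]$ otherwise. Let $\phi$ be uniform on $[0,1)$. Set $s(k)=1$ exactly when the fractional part of $k\omega+\phi$ is below $\frac12$. Then $\langle s\rangle=\frac12$ and

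$$
\mathbb E\,s(k)s(k-j)=\tfrac12-\operatorname{dist}(j\omega,\mathbb Z).
$$

This is at most $1/B$ for the tap of a cut edge, and at most $\frac12$ for any tap. Hence

$$
0\le\mathcal E(1/2)-\rho^2(1-c_G)/2\le\rho^2/B. \tag{18}
$$

Fix a tolerance $\varepsilon>0$, and fix a rational $D$ for which $|p-\frac12|\le\varepsilon$. Next fix $\rho_0>0$ so small that every $\eta\le2\rho_0$ is admissible in Theorem 4.1 and satisfies $\eta^\alpha\le\varepsilon$ and $\varpi(\eta)\le\varepsilon$. Choose $\kappa$ to be a power of two with $\rho\in[\rho_0/2,\rho_0]$. For large $m$, (11) and (18) give

$$
\Big|\lambda\big(\mathscr R(D)-b\big)-gp-\rho^2\delta_0(\delta_0-2gp)-g^2\rho^2\,\frac{1-c_G}2\Big|\le C\varepsilon\rho^2. \tag{19}
$$

An approximation to $\mathscr R(D)$ within $\varepsilon_0=\varepsilon\rho_0^2$ therefore determines $c_G$ within $C\varepsilon$. The fixed real numbers $\lambda,g,\delta_0,p$ are needed only to a fixed precision, so they can be built into the reduction. Taking $\varepsilon$ small proves Part 1.

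*Part 2.* Replace each vertex of $G$ by $M$ copies, and each edge by a complete bipartite graph. The new graph is $3M$-regular. Its maximum cut fraction is still $c_G$, as one sees by choosing one random copy of each vertex.

Identify its vertices with the instants of a period of length $M\nu$. Put $h(k,t)=\kappa$ when $t<k$ lie in the same period and are adjacent. Then (3) holds with $2\rho^2=3M\kappa^2$. Also $\beta\le2\rho^2/\sqrt{3M}$ and $\eta\le3M\kappa$.

The analogue of (17) gives $\mathcal E(1/2)\ge\rho^2(1-c_G)/2$. Occupying either side of a maximum cut with equal probability gives equality. Fix $M\ge\varepsilon^{-2}$, and then fix a small $\kappa$. We obtain (19) with a fixed $\rho$ and conclude as before. ∎

For these two classes, Theorem 5.1 shows that polynomial-time upper and lower bounds must leave a constant worst-case gap, unless P = NP.

### B. Time-invariant plants listed in full

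The LTI plants of Theorem 5.1 have exponential order. To obtain plants of polynomial order, we use a different embedding.

Choose integers $x_1,\dots,x_\nu\in[1,\Lambda]$ such that distinct multisets of four vertices have distinct sums. A greedy choice excludes $O(\nu^7)$ values at each step, so $\Lambda=O(\nu^7)$ suffices. Let $\mathbf 1_v$ denote the unit vectors of $\mathbb Z^\nu$. An equality between two sums of equally many $x_v$, at most four on each side, implies the same equality between the vectors $\mathbf 1_v$. Put

$$
A_0=\{x_u-x_v:\ u,v\text{ adjacent}\},\qquad P=10\Lambda .
$$

**Lemma 5.1.** If all nonzero differences of a nonempty set of integers lie in $A_0$, then the set equals $\{c+\varsigma x_u:u\in U\}$ for an integer $c$, a sign $\varsigma$ and a clique $U$ of $G$. The same holds modulo $P$.

*Proof.* Translate the set so that it contains $0$. Each other element is $x_u-x_v$ for an ordered edge $(u,v)$. For two distinct such elements, the hypothesis gives

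$$
\mathbf 1_u-\mathbf 1_v-\mathbf 1_{u'}+\mathbf 1_{v'}=\mathbf 1_{u''}-\mathbf 1_{v''}
$$

for some edge $u''v''$. This is also true in the modular case, because the integers being compared differ by less than $P$. It follows that $u=u'$ or $v=v'$, and that the two remaining vertices are adjacent.

Ordered pairs that pairwise share a coordinate must all share the same coordinate. The common vertex and the remaining vertices form the required clique. ∎

**Theorem 5.2.** For each $b\in\{0,1\}$, there is a constant $c$ such that the following problem is NP-hard: given rationals $h_1,\dots,h_N$ and $D$, each of $O(\log N)$ bits, approximate $\mathscr R(D)$ for the LTI plant (2) within $N^{-c}$.

*Proof.* Let $\omega_G$ be the clique number of $G$. By [21], it is NP-hard to distinguish $\omega_G\ge K$ from $\omega_G\le gK/4$, for a given $K\in\{1,\dots,\nu\}$.

Put $M=P^5$. Call a nonzero residue modulo $P$ *forbidden* if it is not the residue of an element of $A_0$. Take as taps all $j\in[1,MP]$ with a forbidden residue. Their number $m$ satisfies $M\le m\le MP$, so

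$$
\beta\le\rho^2P^{-5/2},\qquad\eta\le m\kappa\le\rho P^3 .
$$

Let $\kappa$ be a sufficiently high fixed power of $1/P$. Then $\eta\to0$ and $\epsilon_h=o(\rho^2/P^2)$ as $\nu\to\infty$. Choose a rational $D$ with $K/(2P)\le p\le K/P$. This requires $\pi$ to $O(\log P)$ bits, and $g$ only to a fixed precision.

If $U$ is a clique of size $K$, the set $\{x_u:u\in U\}+P\mathbb Z$ has density $K/P$, and none of its differences is a tap. Thus $\mathcal E(p)=0$ in the first case.

For the second case, divide time into windows of length $MP$. In one window, let $f_i$ be the occupied fraction of the residue class $i$. By Lemma 5.1, any set of $r$ residues contains at least $r-\omega_G$ pairs with a forbidden difference. Indeed, deleting one member of each such pair leaves at most $\omega_G$ residues. Including each residue $i$ independently with probability $f_i$ gives

$$
\sum_{i<i':\ i'-i\text{ forbidden}}f_if_{i'}\ge\sum_if_i-\omega_G .
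$$

The pairs within the window cost $\kappa^2M^2$ times the left side. Since $p_-\ge gp$ and $\kappa^2M\ge\rho^2/P$,

$$
\mathcal E(p_-)\ge\kappa^2M\Big(p_--\frac{\omega_G}P\Big)\ge\frac{g\rho^2}{4P^2}.
$$

Finally, consider the reference plant with taps $1,3,\dots,2m-1$. It has the same $\rho$ and obeys the same bounds on $\eta$ and $\beta$. Its energy at density $p\le\frac12$ is zero, since a schedule may use even instants only.

By (11), the rates of the two plants at the same $D$ differ by $o(\rho^2/P^2)$ in the first case, and by at least a fixed multiple of $\rho^2/P^2$ in the second. Both orders lie between $P$ and $2P^6$. Inverse-polynomial accuracy therefore separates the cases. ∎

These plants satisfy the assumptions of [1]. Unless P = NP, no convex program that can be set up and solved in time polynomial in the input size and the reciprocal accuracy has the value $\mathscr R(D)$ for all such plants.

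### C. Computation to many digits

NP-hardness leaves room for an exact formula in the form of a nonconvex program of moderate size. The next result addresses this possibility when idling is allowed.

**Theorem 5.3.** Let $b=0$. Given rationals $h_1,\dots,h_N$ and $D$, and an integer $\ell$ in unary, it is PSPACE-hard to approximate $\mathscr R(D)$ for the LTI plant (2) within $2^{-\ell}$.

*Proof.* We reduce from periodic satisfiability, which is PSPACE-complete [22]. One is given a 3-CNF formula $F(Y,Y')$ in two equally long lists of variables. The question is whether some infinite sequence $Y_0,Y_1,\dots$ satisfies $F(Y_i,Y_{i+1})$ for every $i$. Repeating clauses if needed, let $F$ have $K\ge6$ clauses.

A vertex of $G$ consists of a clause, a satisfying assignment to the variables of that clause, and a parity bit. Two vertices are adjacent if they have the same parity, different clauses and consistent assignments. Cliques thus have at most $K$ vertices.

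Write $u\to v$ if the parities differ and the $Y'$-values in $u$ are consistent with the $Y$-values in $v$. Write $U\to U'$ if $u\to v$ for all $u\in U$ and $v\in U'$. The instance is positive exactly when there is an infinite chain $U_0\to U_1\to\cdots$ of $K$-cliques. In a negative instance no chain repeats a clique, so every chain has at most $2^\nu$ terms.

Put $T=100K\Lambda$ and $A_1=\{T+x_v-x_u:u\to v\}$. Take as taps all integers in $[1,3T/2]$ outside $A_0\cup A_1$.

In a positive instance, the set $\{iT+x_u:i\ge0,\ u\in U_i\}$ has no tap as a difference. Hence $\mathcal E(p)=0$ for $p\le K/T$.

Now consider a negative instance. Let $Z\subset[0,n)$ be a set of integers with no tap as a difference. Any two of its points are less than $\Lambda$ or more than $T-\Lambda$ apart. Thus $Z$ splits into clusters of diameter less than $\Lambda$. Fix for each cluster a representation $(c,\varsigma,U)$ as in Lemma 5.1. Call a cluster *full* if it has $K$ points. Call two consecutive clusters *linked* if both are full and their first points are at most $5T/4$ apart.

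Suppose that $(c,\varsigma,U)$ and $(c',\varsigma',U')$ are linked. All differences between them lie in $A_1$. For $u\in U$ and $v\in U'$, there are therefore $\bar u\to\bar v$ such that

$$
c'-c-T=x_{\bar v}-x_{\bar u}-\varsigma'x_v+\varsigma x_u .
$$

By the choice of the $x_v$, the vector

$$
\gamma=\mathbf 1_{\bar v}-\mathbf 1_{\bar u}-\varsigma'\mathbf 1_v+\varsigma\mathbf 1_u
$$

does not depend on $(u,v)$. Its support has at most four elements. Since $K\ge6$, we may choose $u\ne v$ outside that support. Then $2=\|\mathbf 1_{\bar v}-\mathbf 1_{\bar u}\|_1=\|\gamma\|_1+2$, so $\gamma=0$. It follows that $c'=c+T$ and $\varsigma'=\varsigma$. Moreover, $U\to U'$ if $\varsigma=1$, and $U'\to U$ if $\varsigma=-1$.

Group the clusters into maximal *runs* of linked clusters, allowing runs with one cluster. By the preceding paragraph, a run has at most $2^\nu$ clusters, and hence at most $K2^\nu$ points. In a run of $r$ clusters, the first points of the first and last clusters are at least $(r-1)T-\Lambda$ apart.

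For each run but the last, define its *length* as the distance from its first point to the first point of the next run. Define its *surplus* as $K/T$ times its length, minus its number of points. There are three cases.

- A cluster that is not full has surplus at least $1-K\Lambda/T=0.99$.
- A run of full clusters followed by a full cluster has surplus at least $K/4-0.01>0.99$.
- A run of full clusters followed by a cluster that is not full has surplus at least $-0.02$.

Pair each run of the third kind with its successor. The total surplus is then at least one third of the number of runs, up to a bounded term. Consequently,

$$
\frac{Kn}T-|Z|\ge\frac{|Z|}{3K2^\nu}-O(K2^\nu).
$$

Thus $|Z|\le\mu n+O(K2^\nu)$, where

$$
\mu=\frac KT\Big(1+\frac1{3K2^\nu}\Big)^{-1}.
$$

Any schedule becomes such a set $Z$ after deleting one point from each pair whose difference is a tap. Hence $\mathcal E(p)\ge\kappa^2(p-\mu)$.

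Choose a rational $D$ of polynomially many bits with $(\mu+K/T)/2\le p\le K/T$. The energy is zero in a positive instance and at least $\kappa^22^{-\operatorname{poly}(\nu)}$ in a negative one. Since $\eta\le2T\kappa$, a suitable $\kappa=2^{-\operatorname{poly}(\nu)}$ makes the error in (1) smaller than a tenth of this separation. The other terms of (1) are explicit. Polynomially many digits of $\mathscr R(D)$ therefore decide the instance. ∎

Suppose that, for $b=0$, one could express $\mathscr R(D)$ within $2^{-\ell}$ as a fixed number of nested minima and maxima, over polynomially many bits, of a polynomial-time function. Binary search and Theorem 5.3 would then place PSPACE inside the polynomial hierarchy.

## VI. An Example

Let $b=0$ and $y(k)=d(k)+\kappa d(k-1)$. Ones can be kept apart up to density $\frac12$, and zeros beyond it, so $\mathcal E(p)=\kappa^2(2p-1)^+$. For $0\le p<1$, equation (1) gives, as $\kappa\to0$,

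$$
\mathscr R\Big(1-\frac{2p}\pi\Big)=p+\kappa^2\Big(\frac\pi2-2p+\frac2\pi(2p-1)^+\Big)+O(\kappa^{2+\alpha}).
$$

The second-order coefficient has a corner at $p=\frac12$, where the optimal schedule sends one bit at every other instant.

Next, fix $p=\frac12$ and compare the tap sets $\{1,3\}$ and $\{1,2\}$. For the first, the alternating schedule has zero energy. For the second, let $q_j$ be the frequency of occupied pairs at distance $j$. Three consecutive instants, of which $r$ are occupied, contain at least $r-1$ occupied pairs. Hence $2q_1+q_2\ge\frac12$ and $q_1+q_2\ge\frac14$. The pattern $1100$ attains this value.

For small $\kappa$, the two disturbances have the same variance and the same one-step prediction error. Nevertheless, the second plant needs $\kappa^2/(2\pi)+O(\kappa^{2+\alpha})$ more bits per sample. The rate thus depends on additive relations among the delays, which is the effect exploited in Section V.

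## VII. Conclusions

For nearly white disturbances and low rates, we have related the minimal average data rate to the ground-state energy of a lattice gas. As a consequence, unless P = NP, the approximate characterization in [1] has no exact polynomial-time counterpart for time-varying prefix-free dictionaries, even for stable plants with scalar signals. Since (2) is also a zero-delay source coding problem, the same holds for the operational zero-delay rate-distortion function of scalar Gaussian moving-average sources.

Our results do not settle whether approximation within a constant is hard for LTI plants listed in full, or whether Theorem 5.3 holds for $b=1$. Nor do they cover codes with a single fixed dictionary, or the idealization in which rate is measured by entropy. The best gap attainable in polynomial time also remains unknown.

## Appendix

### A. Proof of Lemma 3.1

Consider a scalar code with distortion $\delta$ and length $L$, and count its words of positive probability.

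With one word, $\delta=1$.

With two words, $L\ge1$. Reassigning each value of $\xi$ to the nearer reproduction point does not increase the distortion. Let $\Phi$ be the standard Gaussian distribution function. Pólya's inequality [23] states that $4\Phi(t)(1-\Phi(t))\ge e^{-2t^2/\pi}$. The quantizer with threshold $t$ therefore has distortion

$$
1-\frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))}\ge1-\frac2\pi e^{-(1-2/\pi)t^2}. \tag{20}
$$

Hence $\delta\ge1-2/\pi$, and the sign of $\xi$ attains this value with $L=1$.

With three or more words, none is empty and at most one has length one. Let $q$ be the probability of that word, with $q=0$ if there is none. On the event that this word is sent, $\xi$ has a subdensity of mass $q$ bounded by $\varphi(0)$. Its second moment about any point is at least $q^3/(12\varphi(0)^2)$. Thus

$$
L\ge2-q,\qquad\delta\ge\pi q^3/6. \tag{21}
$$

Let $b=0$. Minimizing over $q$ in (21), with the minimum at $q=2/\pi$, gives

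$$
\delta+\frac2\pi L-1\ge\frac4\pi-1-\frac8{3\pi^2}>0.003 \tag{22}
$$

for codes with three or more words. Every code therefore satisfies

$$
\delta+\tfrac2\pi L-1\ge0.003\,\big(1-\tfrac2\pi-\delta\big)^+ .
$$

This inequality passes to mixtures by convexity. Mixing the empty word with the sign code gives $\Delta(L)=1-2L/\pi$ on $[0,1]$. These facts prove (6) and the other claims for $b=0$.

Let $b=1$. Since $\pi(0.9)^3/6>1-2/\pi$, all codes with $L\le1.1$ have $\delta\ge1-2/\pi$. In particular, $\delta_0=1-2/\pi$. Let $\lambda$ be the supremum of $(\delta_0-\delta)/(L-1)$ over codes with $1.1<L<\infty$. It is finite, and it is positive because fine quantizers have small distortion.

Every code satisfies $\delta+\lambda(L-1)\ge\delta_0$, so $\sigma\ge0$. Mixing the sign code with codes that approach the supremum gives $\sigma=0$ on $[1,1.1]$. The function $\sigma$ is convex and tends to infinity. Its zero set is therefore an interval $[1,L_1]$. ∎

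### B. Proof of Lemma 3.2

We have $H(W)\le\mathbb E|W|\le(J+\theta)/\lambda$ and $\mathbb E|\operatorname{Var}(\xi\mid W)-\delta|\le2$. It therefore suffices to treat codes whose excess is at most a small number $\theta>0$.

For words of positive probability, put

$$
c_w=\mathbb E[\xi\mid W=w],\qquad f_w(x)=(x-c_w)^2+\lambda|w| .
$$

Let $f(x)=\min_wf_w(x)$, attained at $\hat w(x)$. The minimum exists because only finitely many words have length below any given bound. Averaging $f_w(x)$ over the law of $W$ gives $f(x)\le x^2+C$. Since $(\xi,\hat w(\xi))$ is a scalar code, $\mathbb Ef(\xi)\ge J$. Hence

$$
\Gamma:=f_W(\xi)-f(\xi)\ge0,\qquad\mathbb E\Gamma\le\theta .
$$

Put $\tau=\theta^{1/4}$, so that $\mathbb P(\Gamma>\tau^2)\le\tau^2$. On the event $\Gamma\le\tau^2$, both $\lambda|W|$ and $\lambda|\hat w(\xi)|$ are at most $\xi^2+C$. The probability that this event occurs and one of the two lengths exceeds an integer $B$ is thus at most $Ce^{-\lambda B/2}$.

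We claim that, for any two distinct words $w,w'$,

$$
\mathbb P\big(W=w,\ \hat w(\xi)=w',\ \Gamma\le\tau^2\big)\le C\tau. \tag{23}
$$

- If $|c_w-c_{w'}|\ge\tau$, then $f_w-f_{w'}$ is affine with slope at least $2\tau$ in magnitude. The event confines $\xi$ to an interval of length at most $\tau$.
- If $|c_w-c_{w'}|<\tau$ and $|w|\ne|w'|$, then on the event we have $\Gamma\ge\lambda-\tau(2|\xi-c_{w'}|+\tau)$ and $|\xi-c_{w'}|\le\sqrt{f(\xi)}\le|\xi|+C$. Hence $|\xi|\ge1/(C\tau)$, which has probability at most $C\tau$.
- If $|c_w-c_{w'}|<\tau$ and $|w|=|w'|>b$, merge the two words into one that is a bit shorter. The Kraft sum is unchanged, so the new lengths belong to a prefix-free dictionary. The excess falls by at least $(\lambda-\tau^2)\mathbb P(W\in\{w,w'\})$. This probability is therefore at most $C\theta$.
- If $|c_w-c_{w'}|<\tau$ and $|w|=|w'|=b$, then $b=1$ and these are the only words. In that case $\delta\ge1-\tau^2$, which is impossible for small $\theta$.

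This proves (23). There are at most $4^B$ pairs of words of length at most $B$, so

$$
\varepsilon:=\mathbb P\big(W\ne\hat w(\xi)\big)\le\tau^2+Ce^{-\lambda B/2}+C4^B\tau .
$$

Choosing $4^B$ comparable to $\tau^{-1/2}$ gives $\varepsilon\le C\theta^\alpha$.

Let $H_2$ be the binary entropy function. Apply Kraft's inequality to the law of $W$ given $W\ne\hat w(\xi)$, and use $\lambda|W|\le\Gamma+\xi^2+C$. This gives

$$
H(W\mid\xi)\le H_2(\varepsilon)+\mathbb E\big[|W|;\,W\ne\hat w(\xi)\big]\le C(\theta+\sqrt\varepsilon),
$$

which is the first claim.

Now let $b=0$. By (22), a code with small excess has at most two words. With one word, the second claim is trivial. With two, $\hat w$ has distortion at most $\mathbb Ef(\xi)-\lambda\le1-2/\pi+\theta$. It is therefore a threshold quantizer, and (20) bounds the magnitude of its threshold by $C\sqrt\theta$.

After relabeling, $W$ thus equals the sign of $\xi$ outside an event of probability $\varepsilon'\le\varepsilon+C\sqrt\theta$. By the Cauchy–Schwarz inequality, the probability of each word, and the first two conditional moments of $\xi$ given that word, are within $C\sqrt{\varepsilon'}$ of their values for the sign code. Both conditional variances are then within $C\sqrt{\varepsilon'}$ of $1-2/\pi$. The second claim follows. ∎
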